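\documentclass{article}
\usepackage{times}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\hg}{\hat g}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Beyond Micro-batch Clipping:\\The Oracle Complexity of Training with Dragger Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang (2024) explained the benefit of micro-batch clipping through draggers: a fraction $\epsilon$ of examples whose gradient is orthogonal to the benign gradients and up to $C$ times longer than their mean.
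We determine how much any method can gain in this model if it sees only averages over micro-batches of size $b$.
For an $L$-smooth loss with initial gap $\Delta$ and benign variance $\sigma^2$, the optimal number of micro-batch gradients needed to reach a $\delta$-stationary point is
\[
\Theta\Bigl(\frac{L\Delta}{\delta^2}\Bigl[1+\frac{\sigma^2}{b\delta^2}+\min\Bigl\{\epsilon^2C^2,\frac{\epsilon\sigma^2}{\delta^2}\Bigr\}\Bigr]\Bigr).
\]
This holds for $\epsilon\le1/2$ and $b\ge\log_2(\sigma^2/\delta^2)$, and up to a logarithmic factor for smaller $b$.
The lower bound covers all randomized algorithms.
Clipping does not attain it: once $b\epsilon$ exceeds a logarithmic threshold, no rule that gives nonnegative weights to the current micro-batches beats plain SGD by more than a constant factor in the worst case.
A damped empirical Fisher step, whose weights can be negative, does attain it, without knowing $\epsilon$ or $C$.
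\end{abstract}

\section{Introduction}

\emph{Micro-batch clipping}~\cite{mcmahan} splits a mini-batch of $B$ examples into $m=B/b$ groups and clips the average gradient of each group.
It was designed for private training, but it also improves non-private models~\cite{percore,nobile}.
Wang~\cite{wang} attributes this to the suppression of \emph{draggers}, and proves a gradient norm bound consisting of a constant bias plus a term of order $(1+\epsilon C)/\sqrt T$ after $T$ rounds.
That paper asks for sharper bounds and proposes looking at other ways of manipulating gradients.

We study the limit of all such manipulations under the same assumptions.
Table~\ref{tab:summary} collects the results.
First, the factor $\epsilon C$ cannot be removed by a better analysis, threshold or pruning score.
When $b\epsilon$ is moderately large, every nonnegative reweighting of the micro-batches pays it, just as SGD does.

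Second, a method that can subtract one micro-batch from another does much better.
The number of draggers varies between micro-batches, so one can extrapolate to a micro-batch that contains none.
This multiplies the variance by about $1+b\epsilon$, however large the draggers are.
For example, take $\epsilon=1/2$, $m=2$, $\sigma\le\delta$ and $b\ge32\ln C$.
Then reweighting needs $\Omega(C^2L\Delta/\delta^2)$ rounds, whereas $O(L\Delta/\delta^2)$ rounds suffice with signed weights.

Third, there is no better option than tolerating the draggers or extrapolating them away.
This is our main result.
In its proof, the dragger cancels the useful part of the mean gradient and replaces it with the gradient of a long, shallow decoy problem.
An algorithm must either solve the decoy or recover the useful part from fluctuations in the dragger counts.

\begin{table}[t]
\caption{Rounds needed to reach a $\delta$-stationary point, in units of $L\Delta/\delta^2$ and up to constants, with $v=\sigma^2/(B\delta^2)$. The first row assumes $B\epsilon\ge1$, and the third assumes $b\ge\log_2(\sigma^2/\delta^2)$. The last assumes that $m\ge2$ is bounded, or that no direction carries more than a $1/m$ share of $\sigma^2$.}
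\label{tab:summary}
\centering
\begin{tabular}{l|l|c|l}
\toprule
 & Methods & Bound & Rounds\\
\midrule
Eq.~\eqref{eq:sgd} & SGD & upper & $1+v+\epsilon^2C^2$\\
Thm~\ref{thm:reweight} & all reweighting rules & lower & $\min\{\epsilon^2C^2,\ e^{b\epsilon/8}/m\}$\\
Thm~\ref{thm:lower} & all algorithms & lower & $1+v+\min\{\epsilon^2C^2,\ b\epsilon\,v\}$\\
Thm~\ref{thm:upper} & Algorithm~\ref{alg:signed} & upper & $1+v+\min\{\epsilon^2C^2,\ b\epsilon\,v\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Clipping \& Gradient Aggregation}

The bias of clipped SGD has been studied for fixed thresholds~\cite{koloskova} and for quantile thresholds~\cite{shulgin}.
Under symmetric noise it can be controlled by pairing each noise vector with its negative~\cite{chen,bu}, a device that we also use.
Other robust methods take a geometric median of group averages~\cite{minsker} or discard suspicious gradients~\cite{sever,gaf}.
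Applied to micro-batches, all of these return nonnegative combinations of their inputs.

The update we analyze is a known one.
It is a damped empirical Fisher step~\cite{tonga,kunstner,mfac}, and a related pseudo-inverse is used to reconcile conflicting losses in~\cite{config}.
Our contribution on this side is its analysis and optimality in the presence of draggers.

\subsection{Lower Bounds for Stationary Points}

Carmon \emph{et al.}~\cite{carmon} proved that $\Omega(L\Delta/\delta^2)$ exact gradients are necessary, and Arjevani \emph{et al.}~\cite{arjevani} proved the bound $\Omega(L\Delta\sigma^2/\delta^4)$ for unbiased stochastic gradients.
We borrow from them the idea of a chain that reveals one direction at a time, smooth indicators of progress along it, and random rotations (see also~\cite{woodworth}).
The noise in~\cite{arjevani} is asymmetric, so that instance is not admissible here.
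Drori and Shamir~\cite{drori} use Gaussian noise, but their bounds concern SGD and its variants.

More recent lower bounds treat bias of bounded absolute size~\cite{shyam}, relative errors on strongly convex problems~\cite{vasin}, and Byzantine workers~\cite{shi}.
The dragger model differs from these: every observed vector may be contaminated, by an amount far larger than the gradient, and yet any accuracy can be reached.
We know of no earlier lower bound for all algorithms that depends on $\epsilon$ or $C$ in this model.

\section{Methodology: Signed Combinations of Micro-batches}

A \emph{micro-batch algorithm} starts at $w_0=0$.
In round $t=0,1,\dots$ it receives $m=B/b$ vectors $\hg_{t,1},\dots,\hg_{t,m}$, each the average of $b$ fresh per-example gradients at $w_t$.
It then chooses $w_{t+1}$ as any measurable function of its random seed and everything it has received.
A \emph{reweighting rule} is an update of the form
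\begin{equation}\label{eq:reweight}
w_{t+1}=w_t-\sum_{j=1}^m\alpha_{t,j}\,\hg_{t,j},\qquad \alpha_{t,j}\ge0 .
\end{equation}
This includes SGD, the minimum-norm clipping of~\cite{wang}, the normalized update analyzed there, and any way of dropping micro-batches, each with arbitrary adaptive learning rates.

Algorithm~\ref{alg:signed} removes the sign constraint.
Its direction $d$ minimizes $\sum_j(\ip{\hg_{t,j}}{d}-1)^2+\lambda\|d\|^2$, so it asks all micro-batches to descend at the same rate.
Without noise or damping, two different mixtures of the true gradient $g$ and a dragger $\mu\perp g$ give $d=g/\|g\|^2+\mu/\|\mu\|^2$.
A large dragger therefore almost disappears.
Clipping uses the diagonal of the Gram matrix of the micro-batch gradients, and this rule uses the whole matrix.

\begin{algorithm}
\caption{Damped empirical Fisher step on micro-batch gradients.}
\label{alg:signed}
\textbf{Input:} damping $\lambda>0$, learning rate $\eta$, number of micro-batches $m\ge2$.
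\begin{algorithmic}[1]
\For{$t=0,1,2,\dots$}
\State $G=[\hg_{t,1},\dots,\hg_{t,m}]$\Comment{one column per micro-batch}
\State $\alpha=(\lambda I+G^\top G)^{-1}\one$\Comment{weights may be negative}
\State $d=G\alpha$
\State $w_{t+1}=w_t-\eta d$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We state the model, prove the two lower bounds, and then analyze Algorithm~\ref{alg:signed}.
The three supporting lemmas are proved in the appendix.

\subsection{Assumptions}

The assumptions are those of~\cite[Section 4.1]{wang}.
Throughout, $0<\epsilon\le1/2$, $0\le c\le C$, and the dimension is unrestricted.

\begin{assumption}[Loss]\label{as:loss}
The loss satisfies $\loss(0)-\inf\loss\le\Delta$. Its gradient $g$ satisfies $\loss(z)\le\loss(w)+\ip{g(w)}{z-w}+\frac L2\|z-w\|^2$ for all $w,z$.
\end{assumption}

\begin{assumption}[Per-example gradients]\label{as:noise}
Independently for each example, the gradient at $w$ equals $\mu(w)$ with probability $\epsilon$ and $g(w)+\xi$ otherwise. The law of $\xi$ may depend on $w$. It is symmetric, and $\E\|\xi\|^2\le\sigma^2$.
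\end{assumption}

\begin{assumption}[Dragger]\label{as:dragger}
At every point, $\mu\perp g$, $\mu\perp\xi$ almost surely, and $c\|g\|\le\|\mu\|\le C\|g\|$.
\end{assumption}

We also fix a number $r\ge1$ such that $\E\ip{\xi}{e}^2\le\sigma^2/r$ for all unit vectors $e$.
The choice $r=1$ adds no assumption.
Our lower bounds hold for every $r$, and their losses have $L$-Lipschitz gradients.

As in~\cite{carmon}, we measure complexity by the hitting time
\[
\tau=\min\{t:\|g(w_t)\|\le\delta\}.
\]
We assume that $L\Delta/\delta^2$ exceeds a sufficiently large absolute constant.
The symbols $O,\Omega,\Theta,\lesssim$ hide absolute constants only.
We write $p_j$ for the fraction of draggers in micro-batch $j$ and $q_j=1-p_j$, adding the round index when needed.
The counts $bp_j$ are independent $\mathrm{Bin}(b,\epsilon)$ variables.

SGD provides the baseline.
Let $B\epsilon\ge1$ and $\|g\|\ge\delta$, and put $\Gamma_0=1+2\epsilon^2C^2+\sigma^2/(B\delta^2)$.
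The mini-batch mean $\bar g$ satisfies $\E\ip{g}{\bar g}\ge\|g\|^2/2$ and $\E\|\bar g\|^2\le\Gamma_0\|g\|^2$.
A step of size $1/(2L\Gamma_0)$ thus lowers the expected loss by at least $\delta^2/(8L\Gamma_0)$, which gives
\begin{equation}\label{eq:sgd}
\E\tau\lesssim\frac{L\Delta}{\delta^2}\Bigl(1+\frac{\sigma^2}{B\delta^2}+\epsilon^2C^2\Bigr).
\end{equation}

\subsection{Lower Bound for Clipping and Pruning}

\begin{theorem}\label{thm:reweight}
There is an instance satisfying Assumptions~\ref{as:loss}--\ref{as:dragger}, with $\xi=0$, on which every reweighting rule has $\Pb(\tau>T)\ge1/2$ for some
\[
T=\Omega\Bigl(\frac{L\Delta}{\delta^2}\min\Bigl\{\epsilon^2C^2,\frac{e^{b\epsilon/8}}{m}\Bigr\}\Bigr).
\]
This holds even if the weights are chosen with full knowledge of the instance.
\end{theorem}

\begin{proof}
We need a chain in which a long step that is only weakly correlated with the current direction does not reveal the next one.
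This is the purpose of the distance condition in part (c) below.
The construction is in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
There is an absolute constant $K\ge2$ with the following property. For every orthonormal family $U=(u_1,\dots,u_N)$ there is a smooth function $F_U$ with
\[
\nabla F_U(w)=a\,w+\sum_{i=1}^N\beta_iu_i,
\]
where $a$ and $\beta_i$ are smooth functions of $\|w\|^2$ and the coordinates $x_i=\ip{u_i}{w}$ alone, such that:
\begin{enumerate}
\item[(a)] $\nabla F_U$ is $K$-Lipschitz, $F_U(0)-\inf F_U\le KN$, $\frac12\le a\le\frac32$, and $|\beta_i|\le K$.
\item[(b)] If $\|w\|\ge K\sqrt N$, then $\|\nabla F_U(w)\|\ge1$ and all $\beta_i$ vanish.
\item[(c)] If $0\le k<N$ and $x_i\le1$ for all $i>k$, then $\|\nabla F_U(w)\|\ge1$ and $\beta_i=0$ for all $i>k+1$. If in addition $k\ge1$ and $\beta_{k+1}\ne0$, then $x_k\ge4$ and $w$ is within distance $K$ of $\spn(u_1,\dots,u_k)$.
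\end{enumerate}
\end{lemma}

\noindent\emph{Units.}
Put $N=\lfloor L\Delta/(8K^2\delta^2)\rfloor\ge2$ and $s=\sigma/(2\delta)$.
It suffices to build a loss with $K$-Lipschitz gradient, gap at most $2KN$ and benign variance at most $s^2$, on which $\|g(w_t)\|\ge1$ for all $t\le T$ with probability at least $1/2$.
Indeed, we can then pass to $\frac{4K\delta^2}{L}\loss(\frac{Lw}{2K\delta})$ and multiply the dragger and the noise by $2\delta$.
We may take $T$ to be an integer.

\medskip\noindent\emph{The instance.}
Write $w=(x,y)\in\R^N\times\R^2$, let $U$ be the standard basis of the first factor, and set $\loss=F_U$.
Let $\mu(w)$ be a vector of length $C\|g(w)\|$ in the second factor, perpendicular to $y$.
For definiteness, rotate $y$ counterclockwise, and use a fixed direction when $y=0$.
The $y$-component of $g$ is $ay$, so $\mu\perp g$.
Update~\eqref{eq:reweight} becomes
\[
w_{t+1}=w_t-\eta_tg(w_t)-\eta_t'\mu(w_t),\qquad \eta_t=\sum_j\alpha_{t,j}q_{t,j},\quad\eta_t'=\sum_j\alpha_{t,j}p_{t,j}.
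\]

Let $t_k$ be the first time at which $\beta_i(w_t)\ne0$ for some $i\ge k$.
For $t\le t_k$, all coordinates $x_i$ with $i\ge k$ are zero.
By part (c), $\|g(w_t)\|\ge1$ for $t\le t_N$.
Part (c) also shows that $x_k\ge4$ and $\|y\|\le K$ at time $t_{k+1}$, whenever $1\le k<N$ and this time is finite.
While $|x_k|\le4$, a step changes $x_k$ by at most $(6+K)\eta_t$.
Hence the window $t_k\le t<t_{k+1}$ satisfies $\sum_t\eta_t\ge4/(6+K)\ge1/K$.

\medskip\noindent\emph{The length of a window.}
Call a round \emph{lucky} if some $p_j<\epsilon/2$.
In any other round $\eta_t'\ge\epsilon\eta_t/2$.
Before time $t_N$ we have $\|g\|^2\ge\max\{1,\|y\|^2/4\}\ge(1+\|y\|^2)/5$.
With $\kappa_0^2=\epsilon^2C^2/20$, a round that is not lucky therefore gives
\[
1+\|y_{t+1}\|^2=1+(1-a\eta_t)^2\|y_t\|^2+(\eta_t')^2C^2\|g(w_t)\|^2\ge(1+\|y_t\|^2)(1-3\eta_t+\kappa_0^2\eta_t^2).
\]
Consider a completed window with $n\le\kappa_0^2/9$ rounds, none of them lucky.
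Since $3\eta_t\le9/(2\kappa_0^2)+\kappa_0^2\eta_t^2/2$, multiplying over the window yields
\[
1+K^2\ge\Bigl(1-\frac9{2\kappa_0^2}\Bigr)^n\prod_t\Bigl(1+\frac{\kappa_0^2\eta_t^2}2\Bigr)\ge\frac{\kappa_0^2}4\sum_t\eta_t^2\ge\frac{\kappa_0^2}{4K^2n}.
\]
Thus every completed window without a lucky round has length at least $n_0=\kappa_0^2/(8K^4)$.

If $T\le(N-1)n_0/2$, then $t_N\le T$ requires at least $(N-1)/2$ lucky rounds among the first $T$.
By Chernoff's bound, a round is lucky with probability at most $me^{-b\epsilon/8}$.
If also $T\le(N-1)e^{b\epsilon/8}/(4m)$, Markov's inequality gives $\Pb(t_N\le T)\le1/2$.
\end{proof}

The bias term of~\cite[Theorem 4.2]{wang} vanishes on this instance.
So for large $b\epsilon$, the dependence on $\epsilon C$ in the other term of that theorem is necessary for every reweighting rule.

\subsection{Lower Bound for All Micro-batch Algorithms}

\begin{theorem}\label{thm:lower}
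For all $b,m\ge1$ and every micro-batch algorithm, there is an instance satisfying Assumptions~\ref{as:loss}--\ref{as:dragger} on which $\Pb(\tau>T)\ge1/2$ for some
\[
T=\Omega\Bigl(\frac{L\Delta}{\delta^2}\Bigl[1+\frac{\sigma^2}{B\delta^2}+\min\Bigl\{\epsilon^2C^2,\ \frac{\epsilon\sigma^2}{m\delta^2},\ \frac{\epsilon^{-b}}m\Bigr\}\Bigr]\Bigr).
\]
In this instance $\mu$ is a continuous function of $w$, and $\xi$ has a Gaussian law that does not depend on $w$.
\end{theorem}

\begin{proof}
We use the units $N$ and $s$ from the previous proof.
Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

\medskip\noindent\emph{The decoy instance.}
Suppose that $\epsilon C\ge8K$, and let $\kappa=\lfloor\epsilon C/(8K)\rfloor$.
For a large $D\ge r$, let $U=(u_i)$ and $V=(v_i)$ be independent, uniformly random orthonormal families in $\R^D$ of sizes $N$ and $\kappa^2N$.
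On $\R^D\times\R^D\times\R$ define
\[
\loss(w',w'',w''')=F_U(w')+\kappa^{-2}F_V(\kappa w'').
\]
Its gradient $g=(g',g'',0)$ is $K$-Lipschitz, and its gap is at most $2KN$.
The second summand is the decoy.
Primes denote blocks, and $\beta_i$ and $x_i$ refer to the first block.

The dragger will hide the vector
\[
h=\sum_{i=1}^N\chi\Bigl(\sum_{k>i}\beta_k^2\Bigr)\beta_iu_i,
\]
which contains the last nonzero term $\beta_iu_i$ in full.
At the first index $i$ with a nonzero cutoff we have $\sum_{k>i}\beta_k^2<2$, so $\|h\|\le\sqrt{K^2+2}\le2K$.
Put $\varphi=(1-\chi(2\|g'\|))(1-\chi(2\kappa\|g''\|))$ and
\[
\mu_0=\varphi\,\frac{1-\epsilon}{\epsilon}\Bigl(-h,\ \frac{\ip{h}{g'}}{\|g''\|^2}\,g'',\ 0\Bigr),\qquad
\mu=\mu_0+\Bigl(0,\ 0,\ \sqrt{C^2\|g\|^2-\|\mu_0\|^2}\Bigr),
\]
with $\mu_0=0$ where $\varphi=0$.
Where $\varphi\ne0$, we have $\|g'\|\ge1/2$ and $\|g''\|\ge1/(2\kappa)$, and so
\[
\|\mu_0\|\le\frac{2K+4K\kappa\|g'\|}{\epsilon}\le\frac{8K\kappa}{\epsilon}\|g\|\le C\|g\|.
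\]
Hence $\mu$ is well defined and continuous, $\|\mu\|=C\|g\|$, and $\mu\perp g$.
Let $P_U$ be the projection of $\R^D$ onto the orthogonal complement of $U$.
We take $\xi\sim\mathcal N(0,s^2P_U/D)$ in the first block and zero in the others.
Then $\xi\perp\mu$, and all assumptions hold.

\medskip\noindent\emph{The plain instance.}
For arbitrary $C$, we also use the instance obtained by deleting the second block and setting $\mu_0=0$.
We analyze both instances together. Statements about $\varphi$ or the second block are to be ignored for the plain one, where we put $\kappa=1$.

\medskip\noindent\emph{What a round reveals.}
The noise in $\hg_{t,j}$ can be written as $s\sqrt{q_{t,j}/b}\;n_{t,j}$.
Given $U$ and $V$, the $n_{t,j}$ are independent $\mathcal N(0,P_U/D)$ vectors, independent of the dragger counts.
Suppose that at $w_t$ we have $\varphi=1$ and $\beta_i=0$ for all $i>k$.
Then, modulo $\spn(w_t',u_1,\dots,u_{k-1})$,
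\begin{equation}\label{eq:obs}
\hg_{t,j}'\equiv o_{t,j}:=\beta_k(w_t')\,\ell_{t,j}\,u_k+s\sqrt{q_{t,j}/b}\;n_{t,j},
\qquad
\ell_{t,j}=\begin{cases}1-p_{t,j}/\epsilon&\text{(decoy)},\\ q_{t,j}&\text{(plain)}.\end{cases}
\end{equation}
Here we used $q-p(1-\epsilon)/\epsilon=1-p/\epsilon$.
In the decoy instance, a micro-batch with exactly the expected number of draggers thus carries no signal about $u_k$.
Define the signal-to-noise ratio of round $t$ by
\[
I_t=\sum_{j=1}^m\frac{b\,\ell_{t,j}^2}{s^2q_{t,j}},
\]
where $0/0=0$ and a positive number divided by zero is $\infty$.

Divide the rounds into consecutive stages $1,2,\dots$.
A stage ends with the first round at which the sum of its $I_t$ reaches $K^{-4}$.
If $k_t$ denotes the stage of round $t$, then
\begin{equation}\label{eq:stages}
k_T\le1+\sum_{t<T}\min\{1,K^4I_t\}.
\end{equation}
We will show that the algorithm uncovers at most one direction $u_i$ per stage.

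\medskip\noindent\emph{Guessing does not help.}
Let $\mathcal S_t'$ be the span of the first blocks of all queries and observations before round $t$.
Let $y_t'$ be the unit vector along the component of $w_t'$ orthogonal to $\mathcal S_t'$, omitted if that component is zero.
Define $\mathcal S_t''$ and $y_t''$ in the same way.
The next lemma is proved in Appendix~\ref{app:rotation}.

\begin{lemma}\label{lem:rotation}
Let $\iota>0$, and let $D$ be sufficiently large in terms of $N,\kappa,m,T,\iota$. With probability at least $3/4$, both families
\[
\{u_i\}\cup\{n_{t,j}\}_{t<T}\cup\{y_t'\}_{t\le T}
\qquad\text{and}\qquad
\{v_i\}\cup\{y_t''\}_{t\le T}
\]
have Gram matrices within $\iota$ of the identity in operator norm.
\end{lemma}

Take $\iota=1/(2K\kappa\sqrt N)$ and assume this event.
A vector $z$ in the span of either family then has a unique expansion, whose coefficient vector has norm at most $2\|z\|$.
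If $\|z\|\le K\kappa\sqrt N$, its inner product with any member of the family differs from the corresponding coefficient by at most $2\iota\|z\|\le1$.

\medskip\noindent\emph{The induction.}
Assume that $k_T<N$ and, for the decoy instance, that $T<\kappa^2N$.
We claim that for every $t\le T$:
\begin{enumerate}
\item[(i)] $\|g''(w_t)\|\ge1/\kappa$ and $g''(w_t)\in\spn(w_t'',v_1,\dots,v_{t+1})$;
\item[(ii)] $\|g'(w_t)\|\ge1$ and $\beta_i(w_t')=0$ for all $i>k_t$.
\end{enumerate}
Suppose that both hold before round $t$. In particular, $\varphi=1$ in those rounds.

For (i), the second block of each observation is a multiple of the corresponding $g''$.
Hence $w_t''\in\spn(y_0'',\dots,y_t'',v_1,\dots,v_t)$.
If $\|\kappa w_t''\|\ge K\kappa\sqrt N$, Lemma~\ref{lem:chain}(b) gives (i).
Otherwise $\ip{v_i}{\kappa w_t''}\le1$ for all $i>t$, and part (c) with $k=t$ gives (i).

For (ii), put $k=k_t$. By part (b) we may assume that $\|w_t'\|<K\sqrt N$.
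Equation~\eqref{eq:obs} holds with this $k$ in every round $t'<t$.
Therefore, for some real numbers $\alpha_{t',j}$,
\[
w_t'\in\sum_{t'<t}\sum_j\alpha_{t',j}\,o_{t',j}+\spn(u_1,\dots,u_{k-1},y_0',\dots,y_t').
\]
The coefficient of $u_i$ is zero for $i>k$, so $x_i\le1$ for these $i$.
Part (c) now gives all of (ii) except for $\beta_{k+1}=0$.

Suppose that $\beta_{k+1}(w_t')\ne0$.
Then $x_k\ge4$, and subtracting a combination of $u_1,\dots,u_k$ from $w_t'$ leaves a vector of norm at most $K$.
This subtraction does not change the coefficients of the noise vectors, so
\[
\sum_{t',j}\alpha_{t',j}^2\,\frac{s^2q_{t',j}}b\le4K^2 .
\]
Only rounds of stage $k$ can have $\beta_k\ne0$, and those before round $t$ satisfy $\sum I_{t'}<K^{-4}$.
By Cauchy--Schwarz, the coefficient of $u_k$ in $w_t'$ satisfies
\[
\Bigl|\sum_{t',j}\alpha_{t',j}\,\beta_k(w_{t'}')\,\ell_{t',j}\Bigr|\le K\cdot2K\cdot K^{-2}=2.
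\]
Thus $x_k\le3$, a contradiction. This completes the induction.

\medskip\noindent\emph{Counting stages.}
By~\eqref{eq:stages} and Markov's inequality, $k_T<N$ with probability at least $3/4$ whenever
\begin{equation}\label{eq:budget}
T\cdot\E\min\{1,K^4I_0\}\le(N-1)/4 .
\end{equation}
In that case (ii) holds for all $t\le T$ with probability at least $1/2$.
By averaging, the same is true for some fixed $U$ and $V$.

In the plain instance $I_0\le B/s^2$, so~\eqref{eq:budget} gives the bound $\Omega(N(1+s^2/B))$.
This proves the theorem if $\epsilon C<8K$ or $s=0$.

For the decoy instance, let $X\sim\mathrm{Bin}(b,\epsilon)$ and $X'\sim\mathrm{Bin}(b+1,\epsilon)$. For $x<b$,
\[
\frac{b}{b-x}\Pb(X=x)\le\frac{2b}{b+1-x}\Pb(X=x)=\frac{2b\,\Pb(X'=x)}{(b+1)(1-\epsilon)}\le\frac{4b}{b+1}\Pb(X'=x).
\]
Since $\E(X'-b\epsilon)^2=(b+1)\epsilon(1-\epsilon)+\epsilon^2\le(b+1)\epsilon$, it follows that $\E[\ell_j^2/q_j;\,q_j>0]\le4/(b\epsilon)$.
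Also $\Pb(q_j=0)=\epsilon^b$. Hence
\[
\E\min\{1,K^4I_0\}\le m\epsilon^b+\frac{4K^4m}{\epsilon s^2}.
\]
Together with the condition $T<\kappa^2N$, this gives the bound $\Omega(N\min\{\kappa^2,\epsilon s^2/m,\epsilon^{-b}/m\})$.
The larger of the two bounds proves the theorem.
\end{proof}

The term $\epsilon^{-b}/m$ accounts for micro-batches made entirely of draggers, which reveal $\mu$ exactly.
It can be dropped when $b\ge\log_2(\sigma^2/\delta^2)$.
Theorems~\ref{thm:reweight} and~\ref{thm:lower} together show that the SGD bound~\eqref{eq:sgd} is optimal among algorithms of the form~\eqref{eq:reweight} once $b\epsilon\ge8\ln(2+m\epsilon^2C^2)$.

\subsection{Convergence Rate with Signed Weights}

\begin{theorem}\label{thm:upper}
There are absolute constants $\vartheta,\vartheta'>0$ such that the following holds. Let $m\ge2$ and $m_*=\min\{m,r\}$. Under Assumptions~\ref{as:loss}--\ref{as:dragger}, Algorithm~\ref{alg:signed} with
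\[
\lambda=\frac mb\Bigl(\delta^2+\frac{\sigma^2}{\vartheta m_*}\Bigr),\qquad\eta=\frac{\vartheta'\delta^2}{L}
\]
satisfies $\E\tau\lesssim L\Delta\Gamma/\delta^2$, where
\[
\Gamma=1+\frac{\sigma^2}{bm_*\delta^2}+\min\Bigl\{\epsilon^2C^2,\frac{\epsilon\sigma^2}{m_*\delta^2}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The weights depend on the same noise as the gradients that they multiply, so $d$ is biased.
The following lemma, proved in Appendix~\ref{app:step}, shows that it is still a descent direction on average.

\begin{lemma}\label{lem:step}
Let $\vartheta$ be a sufficiently small absolute constant. At every point with $\|g\|\ge\delta$ there is a number $\Pi\gtrsim1/\Gamma$ such that $\E\ip gd\ge\Pi/4$ and $\E\|d\|^2\lesssim\Pi/\delta^2$.
\end{lemma}

For $t<\tau$ and small enough $\vartheta'$, smoothness gives
\[
\E[\loss(w_t)-\loss(w_{t+1})\mid w_t]\ge\frac{\eta\Pi}4-\frac{L\eta^2}2\E\|d\|^2\ge\frac{\eta\Pi}8\gtrsim\frac{\delta^2}{L\Gamma}.
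\]
Summing over $t<\min\{\tau,T\}$ gives $\E\min\{\tau,T\}\lesssim L\Delta\Gamma/\delta^2$. Now let $T\to\infty$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $b\ge\log_2(\sigma^2/\delta^2)$. Consider the task of reaching a $\delta$-stationary point with probability at least $2/3$ on every instance.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:loss}--\ref{as:dragger} alone, the optimal total number of micro-batch gradients, over all algorithms and all $m$, is
\[
\Theta\Bigl(\frac{L\Delta}{\delta^2}\Bigl[1+\frac{\sigma^2}{b\delta^2}+\min\Bigl\{\epsilon^2C^2,\frac{\epsilon\sigma^2}{\delta^2}\Bigr\}\Bigr]\Bigr).
\]
\item[(b)] For each $m$ with $2\le m\le r$, the optimal number of rounds is
\[
\Theta\Bigl(\frac{L\Delta}{\delta^2}\Bigl[1+\frac{\sigma^2}{B\delta^2}+\min\Bigl\{\epsilon^2C^2,\ b\epsilon\cdot\frac{\sigma^2}{B\delta^2}\Bigr\}\Bigr]\Bigr).
\]
\end{enumerate}
For smaller $b$, both statements hold up to a factor $O(\log(\sigma/\delta))$.
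\end{corollary}

\begin{proof}
The condition on $b$ gives $\epsilon^{-b}\ge\epsilon\sigma^2/\delta^2$.
The lower bounds then follow from Theorem~\ref{thm:lower}, multiplied by $m$ for (a).
The upper bounds follow from Theorem~\ref{thm:upper} and Markov's inequality, with $m=2$ and $r=1$ for (a).
For smaller $b$, each bracket is at most $1+b\epsilon=O(\log(\sigma/\delta))$ times the sum of its first two terms, and Theorem~\ref{thm:lower} always supplies those terms.
\end{proof}

\section{Conclusion \& Discussion}

We determined the oracle complexity of the dragger model of~\cite{wang}.
For $b\le1/\epsilon$, draggers of any size cost only a constant factor.
Beyond that point, large draggers multiply the optimal variance term by order $b\epsilon$.
For clipping and pruning, their cost grows exponentially in $b\epsilon$ until it reaches the cost paid by SGD.

\paragraph{Limitations.}
Our results are worst-case statements, and we have not tested Algorithm~\ref{alg:signed} experimentally.
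Its analysis uses two idealizations of the model: exact orthogonality, and a single dragger vector at each point.
Theorem~\ref{thm:upper} bounds the time until some iterate is stationary and does not identify that iterate.
Theorem~\ref{thm:reweight} does not cover momentum or preconditioning after clipping, although Theorem~\ref{thm:lower} does.
As the assumptions allow, the draggers in our hard instances need not be gradient fields.

\paragraph{Future Work.}
When $m>r$, our bounds on the number of rounds can differ by a further factor of $m/r$.
Closing this gap would show how well dragger removal parallelizes when the benign noise is concentrated in a few directions.
It would also be useful to extend the analysis to several dragger directions, as one would expect with data from several domains.

\appendix

\section{Proof for Lemma~\ref{lem:chain}}\label{app:chain}

\begin{proof}
Let $\chi$ be the cutoff from the proof of Theorem~\ref{thm:lower}.
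If $f\ge0$ and $\|\nabla^2f\|\le\ell$ everywhere, then $\|\nabla f\|^2\le2\ell f$.
The derivatives of $\chi$ vanish outside $[1,2]$, so
\begin{equation}\label{eq:cutoff}
\|\nabla(\chi\circ f)\|\lesssim\sqrt\ell,\qquad\|\nabla^2(\chi\circ f)\|\lesssim\ell .
\end{equation}

\noindent\emph{A bounded term that points to the next direction.}
Fix a smooth nondecreasing function $\Phi$ that vanishes on $[3,\infty)$, with $\Phi'$ supported in $[-2,3]$ and equal to $3$ on $[-1,2]$.
Then $x-\Phi'(x)\le-1$ for all $x\le2$. Define
\[
H(x)=\sum_{i=1}^N\Phi(x_i)\,\chi\Bigl(\sum_{k<i}2\chi(x_k-3)\Bigr).
\]
Given $x$, let $i_*$ be the first index with $x_{i_*}<4$.
Near $x$, the terms with $i<i_*$ vanish because $\Phi(x_i)=0$.
The terms with $i>i_*$ vanish because their inner sum is at least $2$.
So $H$ locally equals its term $i_*$, or zero if there is no such index.
By~\eqref{eq:cutoff}, $|H|$, $\|\nabla H\|$ and $\|\nabla^2H\|$ are bounded by an absolute constant $K_0$.

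\medskip\noindent\emph{The function.}
Put $\Lambda=K_0+6$.
Fix a smooth $\psi:\R\to[0,\Lambda]$, supported in $[1,6]$ and equal to $\Lambda$ on $[2,5]$.
Let $\Psi(x)=\int_0^x\psi$ and $\omega(x)=\psi(x)^2-2x\psi(x)$, and set
\[
J(w)=\Bigl\|w-\sum_i\psi(x_i)u_i\Bigr\|^2=\|w\|^2+\sum_i\omega(x_i).
\]
For a constant $R\ge1$, write $f_1=\|w\|^2/(R^2N)$ and $f_2=J(w)/R^2$. Define
\[
F_U(w)=\tfrac12\|w\|^2-\chi(f_1)\sum_i\Psi(x_i)-\chi(f_2)H(x).
\]
The value, gradient and Hessian of $\sum_i\Psi(x_i)$ are $O(N)$, $O(\sqrt N)$ and $O(1)$.
By~\eqref{eq:cutoff} with $\ell=2/N$, the same bounds hold after multiplication by $\chi(f_1)$.
The function $f_2$ is nonnegative with bounded Hessian, so the value, gradient and Hessian of $\chi(f_2)H$ are $O(1)$.
All these bounds are uniform in $R\ge1$.

Differentiation gives the stated form of the gradient, with
\begin{align*}
a&=1-\frac{2\chi'(f_1)}{R^2N}\sum_i\Psi(x_i)-\frac{2\chi'(f_2)}{R^2}H=1+O(R^{-2}),\\
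\beta_i&=-\chi(f_1)\psi(x_i)-R^{-2}\chi'(f_2)\,H\,\omega'(x_i)-\chi(f_2)\,\partial_iH=O(1).
\end{align*}
We choose $R$ to be a large absolute constant and then choose $K$ large.
This proves (a).
If $\|w\|\ge(2R+\Lambda)\sqrt N$, then $f_1,f_2\ge4$. In that case all $\beta_i$ vanish and $\nabla F_U=w$, which proves (b).

\medskip\noindent\emph{Part (c).}
We first bound the gradient from below.
If $f_1\ge1$, then $\|\nabla F_U\|\ge R\sqrt N-O(\sqrt N)\ge1$.
If $f_1<1\le f_2$, then $\|\nabla F_U\|\ge\sqrt J-O(1)\ge R-O(1)\ge1$.
In the remaining case both cutoffs equal $1$ near $w$, and
\[
\ip{u_i}{\nabla F_U}=x_i-\psi(x_i)-\partial_iH .
\]
If some $x_i$ lies in $[2,5]$, this is at most $5-\Lambda+K_0=-1$.
Otherwise let $i$ be the first index with $x_i<2$, which exists because $x_N\le1$.
All earlier coordinates exceed $5$, so $H=\Phi(x_i)$ locally.
The inner product is then at most $x_i-\Phi'(x_i)\le-1$.

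Finally, for $i>k$ we have $\psi(x_i)=\omega'(x_i)=0$, and hence $\beta_i=-\chi(f_2)\partial_iH$.
Locally $H$ depends only on $x_1,\dots,x_{i_*}$, and $i_*\le k+1$.
Thus $\beta_i=0$ for $i>k+1$.
If $\beta_{k+1}\ne0$, then $i_*=k+1$ and $f_2<2$.
The first fact gives $x_k\ge4$.
The second shows that the distance from $w$ to $\spn(u_1,\dots,u_k)$ is at most $\sqrt J\le\sqrt2R\le K$.
\end{proof}

\section{Proof for Lemma~\ref{lem:rotation}}\label{app:rotation}

\begin{proof}
Let $\mathcal H_t$ consist of the seed and the observations before round $t$. It determines $w_t$.
Let $\mathcal Z_t=(U,V,(n_{t',j})_{t'<t})$.
Let $\mathcal G_t$ be the compact group of pairs of orthogonal maps of the first two blocks that fix $\mathcal S_t'$ and $\mathcal S_t''$ pointwise.
We claim that the law of $\mathcal Z_t$ given $\mathcal H_t$ is $\mathcal G_t$-invariant.

This holds for $t=0$.
For the inductive step, condition on $\mathcal H_t$, and let $\mathcal G\subseteq\mathcal G_t$ be the subgroup that also fixes $w_t$.
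Every scalar in the definitions of $g$ and $\mu$ depends only on inner products within a block.
Applying an element of $\mathcal G$ to $U$, $V$ and the noise therefore applies the same map to the new observations.
It also preserves the conditional law of the fresh noise given the families.
So the joint law of $\mathcal Z_{t+1}$ and the new observations is $\mathcal G$-invariant.
Averaging over Haar measure gives an equivariant version of the conditional law of $\mathcal Z_{t+1}$ given these observations.
This version is invariant under their stabilizer in $\mathcal G$, which is $\mathcal G_{t+1}$. The claim follows.

Let $z$ be one of the $u_i$, or one of the $n_{t',j}$ with $t'<t$.
Given $\mathcal H_t$, its component orthogonal to $\mathcal S_t'$ is rotationally invariant.
Treating an omitted $y_t'$ as zero, we obtain
\[
\E\ip{y_t'}{z}^2\le\frac{\E\|z\|^2}{D-(m+1)T}\le\frac1{D-(m+1)T}.
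\]
The same bound holds for $\ip{y_t''}{v_i}$.
For $t'\ge t$ the noise is fresh, so $\E\ip{y_t'}{n_{t',j}}^2\le1/D$.
Two distinct noise vectors have expected squared inner product at most $1/D$, and $\E(\|n_{t,j}\|^2-1)^2\le2/D+N^2/D^2$.
All remaining Gram entries agree exactly with those of the identity.
The expected squared Frobenius distance to the identity thus tends to zero as $D\to\infty$, uniformly over algorithms.
Markov's inequality finishes the proof.
\end{proof}

\section{Proof for Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Until $\vartheta\in(0,1)$ is fixed at the end of Step 3, implied constants do not depend on it.

\medskip\noindent\emph{Step 1: the Gram matrix.}
Put $\gamma=\|g\|$, $e=g/\gamma$ and $\rho=\gamma^2m/\lambda$.
Let $p,q\in\R^m$ collect the fractions $p_j,q_j$, and let $\bar p,\bar q$ be their averages.
Write the noise in micro-batch $j$ as $\zeta_je+\xi_j^\perp$ with $\xi_j^\perp\perp e$, and let $\Xi$ be the Gram matrix of the $\xi_j^\perp$.
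By Assumption~\ref{as:dragger},
\[
\lambda I+G^\top G=A+XX^\top,\qquad X=\gamma q+\zeta,\qquad A=A_0+\Xi,\qquad A_0=\lambda I+\|\mu\|^2pp^\top .
\]
Given $p$, the noise vectors are independent and symmetric. By the choice of $\lambda$,
\begin{equation}\label{eq:noise}
\E[\Xi\mid p]\preceq\frac{\sigma^2}bI\preceq\vartheta A_0,\qquad\E[\|\zeta\|^2\mid p]\le\frac{m\sigma^2}{rb}\le\vartheta\lambda .
\end{equation}
Define
\[
Q=q^\top A_0^{-1}q,\qquad W=\one^\top A_0^{-1}\one,\qquad\phi=\frac{\gamma^2Q}{1+\gamma^2Q},\qquad\Pi=\E\phi .
\]
Let $P$ project onto the orthogonal complement of $p$, and put $\pi=\|P\one\|^2=\|Pq\|^2$.
With $\omega=\lambda/(\lambda+\|\mu\|^2\|p\|^2)$ we have $\lambda A_0^{-1}=\omega I+(1-\omega)P$.
Hence $\lambda Q=\omega\|q\|^2+(1-\omega)\pi$ and $\lambda W=\omega m+(1-\omega)\pi$.
Since $\max\{m\bar q^2,\pi\}\le\|q\|^2\le m$,
\begin{equation}\label{eq:QW}
\bar q^2W\le Q\le W\le\frac m\lambda,\qquad Q\ge\frac\pi\lambda,\qquad Q\ge\frac{m\bar q^2}{\lambda+\|\mu\|^2\|p\|^2}.
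\end{equation}

\noindent\emph{Step 2: lower bounds on $\Pi$.}
We show that $\pi\gtrsim m/(1+b\epsilon)$ with probability at least $1/72$.
If $B\epsilon\le1/2$, then $p=0$ and $\pi=m$ with probability at least $1/2$.
Otherwise let $R=\sum_{i\le m/2}(bp_{2i-1}-bp_{2i})^2$.
Each difference is a sum of $b$ independent symmetric variables with values in $\{0,\pm1\}$.
Its second moment is $\varsigma=2b\epsilon(1-\epsilon)\ge b\epsilon$, and its fourth moment is at most $\varsigma+3\varsigma^2$.
Thus $\E R\ge B\epsilon/3\ge1/6$ and $\E R^2\le9(\E R)^2$.
By the Paley--Zygmund inequality, $R\ge B\epsilon/6$ with probability at least $1/36$.
By Markov's inequality, $\|bp\|^2\le72B\epsilon(1+b\epsilon)$ except with probability at most $1/72$.
When both events hold,
\[
\pi=m\,\frac{\|p-\bar p\one\|^2}{\|p\|^2}\ge\frac{mR}{2\|bp\|^2}\ge\frac m{864(1+b\epsilon)} .
\]

Markov's inequality also gives $\Pb(\bar q\ge1/4)\ge1/3$ and $\Pb(\|p\|^2>6m(\epsilon^2+\epsilon/b))\le1/6$.
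The last two bounds in~\eqref{eq:QW} now yield
\begin{equation}\label{eq:Pi}
\frac1\Pi\lesssim1+\frac{1+b\epsilon}\rho,\qquad\quad\frac1\Pi\lesssim1+\frac1\rho+\Bigl(\epsilon^2+\frac\epsilon b\Bigr)\frac{\|\mu\|^2}{\gamma^2}.
\end{equation}
Here $1/\rho\le b^{-1}(1+\sigma^2/(\vartheta m_*\delta^2))$.
Using the first bound when $b\epsilon\le1$, and the better of the two otherwise, we get $1/\Pi\lesssim\Gamma/\vartheta$.
Finally, Chebyshev's inequality gives $\Pb(\bar q<1/4)\le4/B$. As $1+b\epsilon\le B$, the first bound in~\eqref{eq:Pi} implies
\begin{equation}\label{eq:rare}
\Pb(\bar q<1/4)\cdot\min\{B,\rho\}\le4\min\{1,\rho/B\}\lesssim\Pi .
\end{equation}

\noindent\emph{Step 3: the expected descent.}
Condition on $p$.
If $q=0$, then $\ip gd=\phi=0$, so assume $q\ne0$.
Write $(x,y)=x^\top A^{-1}y$ and $|x|^2=(x,x)$.
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\ip gd=\gamma X^\top(A+XX^\top)^{-1}\one=\frac{\gamma\,(X,\one)}{1+|X|^2}.
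\end{equation}
Negating all noise vectors preserves their law and the matrix $A$, and sends $\zeta$ to $-\zeta$.
So~\eqref{eq:SM} has the same conditional mean as its average over the two signs, which is
\begin{equation}\label{eq:sym}
\Sigma=\gamma^2\,\frac{(q,\one)-2(\zeta,\one)(\zeta,q)/S}{S-Y^2/S},\qquad S=1+\gamma^2|q|^2+|\zeta|^2,\quad Y=2\gamma(q,\zeta).
\end{equation}
The denominator is at least $S-|Y|\ge1$.

For $x\in\{q,\one\}$, let $\nu_x=x^\top A_0^{-1}\Xi A_0^{-1}x/(x^\top A_0^{-1}x)$.
Put $Z=\|\zeta\|^2/\lambda+\nu_q+\nu_\one$. By~\eqref{eq:noise}, $\E[Z\mid p]\le3\vartheta$.
We have $A\succeq A_0$, and Cauchy--Schwarz gives $(x^\top y)^2\le|x|^2\,y^\top Ay$. Taking $y=A_0^{-1}x$ shows that
\[
\frac{x^\top A_0^{-1}x}{1+\nu_x}\le|x|^2\le x^\top A_0^{-1}x .
\]
The positive semidefinite form $A_0^{-1}-A^{-1}$ is therefore at most $ZQ$ on $q$ and at most $ZW$ on $\one$.
Moreover $q^\top A_0^{-1}\one=Q+q^\top A_0^{-1}p\ge Q$, because $A_0^{-1}p$ is a positive multiple of $p$.
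Altogether,
\begin{equation}\label{eq:perturb}
\frac Q{1+Z}\le|q|^2\le Q,\qquad|\one|^2\le W,\qquad|\zeta|^2\le Z,\qquad(q,\one)\ge Q-Z\sqrt{QW}.
\end{equation}
Put $S_0=1+\gamma^2Q$ and $M=\gamma^2\sqrt{QW}/S_0\ge\phi$. We claim that
\begin{equation}\label{eq:claim}
\Sigma\ge\phi/2-58ZM .
\end{equation}

Suppose first that $Z\le1/8$.
By~\eqref{eq:perturb}, the numerator of the fraction in~\eqref{eq:sym} is at least $Q-3Z\sqrt{QW}$.
Since $S_0/2\le S\le2S_0$ and $Y^2/S\le4Z\le S/2$, the denominator lies between $S_0/4$ and $2S_0$.
Hence $\Sigma\ge\phi/2-12ZM$.

For $Z>1/8$, it suffices to prove $|\Sigma|\le6(1+Z)M$, since then $|\Sigma|\le54ZM$ and $\phi/2\le4ZM$.
If $\gamma^2Q\le1$, then~\eqref{eq:sym} and $|\zeta|^2\le S$ give $|\Sigma|\le3\gamma^2\sqrt{QW}\le6M$.
If $\gamma^2Q>1$, note that for either sign of $\zeta$,
\[
\frac{S_0}{1+Z}\le1+\gamma^2|q|^2\le2(1+|X|^2)(1+Z).
\]
Thus~\eqref{eq:SM} has absolute value at most $\gamma\sqrt{W/(1+|X|^2)}\le(1+Z)\gamma\sqrt{2W/S_0}\le2(1+Z)M$.
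This proves~\eqref{eq:claim}.

Taking expectations, with $M=0$ when $q=0$, gives $\E\ip gd\ge\Pi/2-174\vartheta\,\E M$.
By~\eqref{eq:QW}, $M\le\min\{\phi/\bar q,\rho\}$, and $\bar q\ge1/B$ whenever $q\ne0$.
Splitting according to whether $\bar q\ge1/4$ and using~\eqref{eq:rare}, we find $\E M\lesssim\Pi$.
We now fix $\vartheta$ small enough that $\E\ip gd\ge\Pi/4$.

\medskip\noindent\emph{Step 4: the second moment.}
Again by Sherman--Morrison,
\[
\|d\|^2\le\alpha^\top(\lambda I+G^\top G)\alpha=\one^\top(A+XX^\top)^{-1}\one=\min_{z\in\R}\bigl\{z^2+|\one-zX|^2\bigr\}.
\]
The choice $z=0$ gives $\gamma^2\|d\|^2\le\gamma^2W\le\rho$.

If $\|\mu\|\ge\gamma$, take $z=1/\gamma$.
Then $\one-zX=p-\zeta/\gamma$ and $|p|^2\le1/\|\mu\|^2\le1/\gamma^2$.
By~\eqref{eq:noise}, $\gamma^2\E[\|d\|^2\mid p]\le\min\{5,\gamma^2W\}$.
This is at most $32\phi$ when $\bar q\ge1/4$, by~\eqref{eq:QW}, and it is always at most $5\min\{B,\rho\}$.
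So~\eqref{eq:rare} gives $\delta^2\E\|d\|^2\lesssim\Pi$.

If $\|\mu\|<\gamma$, take $z=1/((1-\epsilon)\gamma)$.
Then $\one-zX=(p-\epsilon\one-\zeta/\gamma)/(1-\epsilon)$.
Using $A\succeq\lambda I$, $\E[\zeta\mid p]=0$ and $\lambda\ge m\delta^2/b$, we obtain
\[
\E\|d\|^2\le4\Bigl(\frac1{\gamma^2}+\frac m{4b\lambda}+\frac\vartheta{\gamma^2}\Bigr)\le\frac9{\delta^2}.
\]
Hence $\delta^2\E\|d\|^2\le\min\{9,\rho\}\lesssim\Pi$, by the second bound in~\eqref{eq:Pi}.
\end{proof}

\end{document}
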